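# Lipschitz stability of the coercive nonlinear complementarity problem for almost every constant term: the exact Sobolev threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complementarity problem on $\mathbb R^n_+$ for a continuous function $H+q$, under the coercivity conditions of López, who obtained a Lipschitz estimate for piecewise affine data. We assume instead that $H$ is of class $W^{1,p}$, $p>n-1$, on the bounded parts of each face of the orthant. Then, for almost every admissible $q$, some solution moves by at most $\mu(q)\varepsilon$ under every continuous perturbation of small size $\varepsilon$. The constant $\mu$ is locally in weak $L^1$, and a Hölder rate $\alpha<1$ holds outside a set of dimension at most $n-1+\alpha$. Both bounds are sharp. If $H$ is $c$-homogeneous with $c$ nondecreasing, the same regularity on the simplex makes the whole solution set Lipschitz stable for almost every admissible $q$. For $n\ge3$ and $p=n-1$, every rate can fail on an open set of vectors $q$. We determine the exact threshold in the Orlicz–Sobolev scale.

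## Introduction

Given a continuous function $F:\mathbb R^n_+\to\mathbb R^n$, the *nonlinear complementarity problem* NCP$(F)$ is to

$$\text{find } x\ge0 \text{ with } F(x)\ge0 \text{ and } \langle F(x),x\rangle=0. \tag{NCP}$$

We write $\mathrm{SOL}(F)$ for its solution set. The unperturbed function will be $H+q$, where $H(0)=0$ and $q\in\mathbb R^n$.

López [17] considered a copositive $c$-homogeneous $H$ and a vector $q$ having positive inner product with each nonzero solution of NCP$(H)$. He proved that $\mathrm{SOL}(H+q)$ is nonempty and compact (Th. 3.3), and that nearby copositive $c$-homogeneous problems have nonempty, uniformly bounded solution sets (Th. 4.1). For piecewise affine data and nondecreasing $c$ he added an upper Lipschitz estimate (Th. 5.3), which extends [3, Th. 7.5.1]. Related existence theorems are given in [8,9,18].

Beyond the polyhedral case, the rates known to us for these problems use algebraic structure or smoothness. Hieu [12, Th. 4.3] proved an upper Hölder estimate for copositive polynomial data. Pham and Nguyen [21] found explicit exponents, and a Lipschitz error bound for generic polynomials. Results of Sard type are available for smooth data [24], semialgebraic data [4] and essentially smooth Lipschitz maps [11].

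We determine how much Sobolev regularity a Lipschitz rate requires. Regularity is imposed on $H$ face by face, while the perturbed function need only be continuous. For $q$ in the coercive region we prove the following.

- If $H$ is of class $W^{1,p}$ with $p>n-1$, one finite measure bounds the displacement of a suitable solution, for every $q$ in a given compact set and at all small scales (Th. 3.1). The rate is Lipschitz for almost every $q$, with sharp bounds on the exceptional sets (Cor. 3.2).
- If $H$ is $c$-homogeneous, this regularity is needed only on the simplex to get a Lipschitz stable solution for almost every $q$. If $c$ is also nondecreasing, the estimate of [17, Th. 5.3] and the reverse inclusion both hold for almost every $q$ (Th. 4.3, Cor. 4.4). Without homogeneity, $p>n$ gives both inclusions on large balls.
- The thresholds $n-1$ (for $n\ge3$) and $n$ are exact, also in the Orlicz scale (Cor. 5.3).

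Unlike the polyhedral estimate, our Lipschitz estimates exclude a null set of vectors $q$. This is unavoidable even for Lipschitz, homogeneous, strictly copositive functions (Ex. 5.5).

Our approach combines two known ideas. The first is that sets of nonzero degree survive perturbation; see O'Neill [20] and, for complementarity problems, [5,10]. The second is to control a Sobolev map through its restrictions to hypersurfaces. It comes from quasiconformal theory (Väisälä [25], Kruglikov [16]) and has been used for inverses of homeomorphisms [7], for their weak limits [1], and for open maps in Orlicz classes [15]. Our maps need not be injective or open. We use the degree to select components of the set of approximate solutions, and hyperplane sections to bound their diameters. The integral condition below, and the use of spikes when it fails, are due to Calderón [2]; see also [13].

Section 1 contains the preliminaries, and Section 2 the analysis of approximate solutions. The main theorem is in Section 3. Section 4 treats the homogeneous case and the whole solution set, and Section 5 proves sharpness.

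Throughout, $n\ge2$, the functions $F,H$ are continuous on $\mathbb R^n_+$, and $H(0)=0$. We write $\|\cdot\|$ for the Euclidean norm of vectors and matrices, $\mathbb B$ for the closed unit ball, and $B(y,\rho)=y+\rho\mathbb B$. Lebesgue and Hausdorff measures are $|\cdot|$ and $\mathcal H^s$. We put $z^+=\max(z,0)$ and $z^-=z^+-z$. We fix $d>0$ and set $\|x\|_d=\langle d,x\rangle$ for $x\ge0$ and $\Delta_d=\{x\ge0:\|x\|_d=1\}$. The letter $c$ denotes a positive function on $(0,\infty)$ tending to $\infty$ at $\infty$. Finally,
$$\mathbb D_r(F,G)=\max\{\|F(x)-G(x)\|:x\ge0,\ \|x\|\le r\}.$$

## 1. Preliminary facts

Following [9,17], we call $H$:

- *copositive* if $\langle H(x),x\rangle\ge0$ for all $x\ge0$, and *strictly copositive* if the inequality is strict for $x\neq0$;
- *$c$-homogeneous* if $H(tv)=c(t)H(v)$ for all $v\in\Delta_d$, $t>0$;
- *$c$-Moré* if $\langle H(tv),v\rangle\ge c(t)\langle H(v),v\rangle$ for all $v\in\Delta_d$, $t>0$;
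- *weakly homogeneous* if $H(x)=H^\infty(x)+o(\|x\|^\gamma)$ at infinity, with $H^\infty$ continuous and positively homogeneous of degree $\gamma>0$.

A function $F$ has one of these properties if $F-F(0)$ has it. The hypotheses of [17] involve the sets
$$\begin{aligned}
\mathrm W(H)&=\{v\ge0:\langle H(v),v\rangle\le0,\ H(v)\ge\langle H(v),v\rangle d\},\\
\mathrm W_q(H)&=\{v\in\mathrm{SOL}(H):\langle q,v\rangle\le0\},\\
\mathrm U_q(H)&=\{v\ge0:\langle H(v),v\rangle=0,\ \langle q,v\rangle\le0\}.
\end{aligned}$$
The next notion lets us treat them together.

**Definition 1.1.** A connected open set $Q\subseteq\mathbb R^n$ is a *coercive region* for $H$ if:

(i) $\bigcup_{q\in P}\mathrm{SOL}(H+q)$ is bounded for each compact $P\subseteq Q$;

(ii) $\mathrm{SOL}(H+q^0)=\{0\}$ for some $q^0\in Q$ with $q^0>0$.

**Proposition 1.2.** *The following sets are coercive regions for $H$:*

(a) $\{q:\mathrm W_q(H)=\{0\}\}$, *if $H$ is copositive and $c$-homogeneous;*

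(b) $\{q:\mathrm U_q(H)=\{0\}\}$, *if $H$ is copositive and $c$-Moré;*

(c) $\{q:\mathrm W_q(H^\infty)=\{0\}\}$, *if $H$ is copositive and weakly homogeneous;*

(d) $\mathbb R^n$, *if $H$ is $c$-homogeneous and $\mathrm W(H)=\{0\}$.*

*Proof.* We use the normalization argument of [8,17].

(a)–(c): Let $\Sigma$ be, respectively, $\mathrm{SOL}(H)\cap\Delta_d$, $\{v\in\Delta_d:\langle H(v),v\rangle=0\}$ and $\mathrm{SOL}(H^\infty)\cap\Delta_d$. The set in question is
$$Q=\{q:\langle q,v\rangle>0\ \text{ for all }v\in\Sigma\}.$$
It is convex, contains $d$, and is open because $\Sigma$ is compact. Copositivity gives $\mathrm{SOL}(H+d)=\{0\}$.

If (i) fails, there are $t_kv^k\in\mathrm{SOL}(H+q^k)$ with $q^k\to q\in Q$, $t_k\to\infty$ and $\Delta_d\ni v^k\to v$. Dividing the complementarity relations by $c(t_k)$, or by $t_k^\gamma$ in case (c), we get $v\in\Sigma$. But $\langle q^k,v^k\rangle=-\langle H(t_kv^k),v^k\rangle\le0$, so $\langle q,v\rangle\le0$, a contradiction.

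(d): A failure of (i) gives in the same way a point of $\mathrm{SOL}(H)\cap\Delta_d\subseteq\mathrm W(H)$. If $tv\in\mathrm{SOL}(H+d)$ with $t>0$ and $v\in\Delta_d$, then $\langle H(v),v\rangle=-1/c(t)$ and $H(v)\ge-d/c(t)$. Again $0\ne v\in\mathrm W(H)$. $\square$

We use Robinson's *normal map* [23],
$$N_F(z)=F(z^+)-z^-,\qquad z\in\mathbb R^n.$$
The map $z\mapsto z^+$ is a bijection from the zeros of $N_F$ onto $\mathrm{SOL}(F)$, with inverse $x\mapsto x-F(x)$. From now on
$$f=N_H,\qquad Z(q,\varepsilon)=\{z:\|f(z)+q\|\le\varepsilon\}.$$
Note that
$$N_F(z)-f(z)-q=F(z^+)-H(z^+)-q. \tag{1.1}$$

**Lemma 1.3.** *Let $Q$ be a coercive region for $H$. Then $f^{-1}(-P)$ is compact for each compact $P\subseteq Q$. Moreover, $\deg(f,O,-q)=1$ for each $q\in Q$ and each bounded open $O\supseteq f^{-1}(-q)$.*

*Proof.* If $f(z)=-q$, then $z=x-H(x)-q$ with $x\in\mathrm{SOL}(H+q)$. This gives the compactness. Join $q$ to $q^0$ by a path in $Q$. By homotopy invariance and excision, it suffices to compute the degree at $q^0$. The only preimage of $-q^0$ is $-q^0$, and $f$ is the identity near this point. $\square$

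Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Phi(0)=0$. For $m\ge2$, *Calderón's condition* is
$$\int_1^\infty\Big(\frac t{\Phi(t)}\Big)^{1/(m-1)}dt<\infty. \tag{C$_m$}$$
We agree that (C$_1$) always holds. For $\Phi(t)=t^p$ and $m\ge2$, condition (C$_m$) means $p>m$.

**Definition 1.4.** We write $H\in\mathcal W^\Phi$ if the following holds for each nonempty $J\subseteq\{1,\dots,n\}$. The restriction of $H$ to the face $\mathbb R^J_+$ has a weak derivative $D_JH$ in the relative interior, and for each $R>0$ there is $\kappa>0$ with $\int_{(0,R)^J}\Phi(\kappa\|D_JH\|)<\infty$.

Locally Lipschitz functions, and in particular piecewise affine ones, belong to every $\mathcal W^\Phi$.

Let $H\in\mathcal W^\Phi$. On the open orthant of $\mathbb R^n$ where exactly the coordinates in $J$ are positive, $\|Df\|\le\|D_JH\|+\sqrt n$. Since $f$ is continuous, it is locally absolutely continuous on almost every line parallel to an axis. Hence $f\in W^{1,1}_{\rm loc}(\mathbb R^n)$, and for each cube $K$ there is $\kappa>0$ such that
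$$g:=1+\Phi(\kappa\|Df\|)\in L^1(K). \tag{1.2}$$

We need the following result from [2]; see [15, Lemmas 3.1 and 4.1, Cor. 4.1]. For $m=1$ it expresses absolute continuity.

**Theorem 1.5** (Calderón). *Assume* (C$_m$). *Let $u:G\to\mathbb R^n$ be continuous and weakly differentiable on a bounded domain $G\subseteq\mathbb R^m$, with $\Phi(\|Du\|)\in L^1(G)$. Then*
$$(\operatorname{diam}u(S))^m\le C_0\int_S\big(1+\Phi(\|Du\|)\big)$$
*for each closed cube $S\subseteq G$ with edges parallel to the axes, where $C_0=C_0(\Phi,m,n)$. Moreover, $u$ is differentiable almost everywhere and maps null sets to $\mathcal H^m$-null sets.*

**Definition 1.6.** (a) A solution $\bar x$ of NCP$(\bar F)$ is *Lipschitz stable* if there are $r,\varepsilon_0,\mu>0$ such that $\operatorname{dist}(\bar x,\mathrm{SOL}(F))\le\mu\varepsilon$ whenever $0<\varepsilon\le\varepsilon_0$ and $\mathbb D_r(F,\bar F)\le\varepsilon$.

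(b) The problem NCP$(\bar F)$ is *Lipschitz stable* if it is solvable and there are $r_0,\varepsilon_0,\mu>0$ such that
$$\mathrm{SOL}(F)\cap r\mathbb B\subseteq\mathrm{SOL}(\bar F)+\mu\varepsilon\mathbb B,\qquad \mathrm{SOL}(\bar F)\subseteq\mathrm{SOL}(F)+\mu\varepsilon\mathbb B$$
whenever $r\ge r_0$, $0<\varepsilon\le\varepsilon_0$ and $\mathbb D_r(F,\bar F)\le\varepsilon$.

In both parts $F$ ranges over all continuous functions.

## 2. Analysis of the approximate solutions

The first lemma is a version of the classical construction of essential components [14,20].

**Lemma 2.1.** *Let $Q$ be a coercive region for $H$, let $B(q,\varepsilon_0)\subseteq Q$, and put $\varepsilon_k=2^{-k}\varepsilon_0$. There are a point $z(q)\in f^{-1}(-q)$ and components $\Omega_k$ of the sets $O_k=\{z:\|f(z)+q\|<\varepsilon_k\}$ such that, for all $k\ge0$:*

(a) $z(q)\in\operatorname{cl}\Omega_k$;

(b) *if $\|N_F-f-q\|\le\varepsilon_k$ on $\operatorname{cl}\Omega_k$, then $N_F$ has a zero in $\operatorname{cl}\Omega_k$.*

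*Proof.* By Lemma 1.3 the sets $O_k$ are bounded and $\deg(f,O_0,-q)=1$. Only finitely many components of $O_k$ meet the compact set $f^{-1}(-q)$. By additivity, some component $\Omega_0$ of $O_0$ has $\deg(f,\Omega_0,-q)\ne0$. In the same way we choose inductively a component $\Omega_{k+1}\subseteq\Omega_k$ of $O_{k+1}$ with nonzero degree. Any $z(q)\in\bigcap_k\operatorname{cl}\Omega_k$ satisfies $f(z(q))=-q$.

On $\partial\Omega_k$ we have $\|f+q\|=\varepsilon_k$. Under the hypothesis of (b), the map $f+q+s(N_F-f-q)$ therefore has no zero there for $0\le s<1$. So either $N_F$ vanishes somewhere on $\partial\Omega_k$, or $\deg(N_F,\Omega_k,0)\ne0$. $\square$

**Lemma 2.2** (Diameter estimate). *Assume* (C$_{n-1}$) *and let $H\in\mathcal W^\Phi$. Let $K=(-R,R)^n$, take $\kappa$ and $g$ from* (1.2), *and define the finite Borel measure*
$$\nu(A)=\sqrt n\,C_0\,\kappa^{1-n}\int_{K\cap f^{-1}(-A)}g, \tag{2.1}$$
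*where $C_0=C_0(\Phi,n-1,n)$. If $Z(q,2\varepsilon)\subseteq K$, then every connected subset $\Omega$ of $\{z:\|f(z)+q\|<\varepsilon\}$ satisfies*
$$\operatorname{diam}\Omega\le\varepsilon^{1-n}\,\nu(B(q,2\varepsilon)).$$

*Proof.* Fix $i$ and put $\Pi_t=\{z:z_i=t\}$. By Fubini's theorem, for almost every $t\in(-R,R)$ the restriction of $f$ to $K\cap\Pi_t$ is weakly differentiable, its derivative is bounded in norm by $\|Df\|$, and $g\in L^1(K\cap\Pi_t)$.

The projection of $\Omega$ on the $i$-th axis is an interval $I_i$. Take $t\in I_i$ with the properties above, and $z\in\Omega\cap\Pi_t$. Let $S_\rho\subseteq\Pi_t$ be the closed $(n-1)$-cube with centre $z$ and side $\rho$. The function $\rho\mapsto\max_{S_\rho}\|f+q\|$ is continuous. It is less than $\varepsilon$ at $\rho=0$, and it exceeds $2\varepsilon$ once $S_\rho\not\subseteq K$. So it equals $2\varepsilon$ for some $\rho$.

For this $\rho$ we have $S_\rho\subseteq Z(q,2\varepsilon)\subseteq K$ and $\operatorname{diam}f(S_\rho)\ge\varepsilon$. Theorem 1.5, applied to $\kappa f$ on $K\cap\Pi_t$, gives
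$$(\kappa\varepsilon)^{n-1}\le C_0\int_{Z(q,2\varepsilon)\cap\Pi_t}g\,d\mathcal H^{n-1}.$$
Integrating over $t\in I_i$, we obtain
$$(\kappa\varepsilon)^{n-1}|I_i|\le C_0\int_{Z(q,2\varepsilon)}g.$$
The result follows, since $\operatorname{diam}\Omega\le\sqrt n\max_i|I_i|$. $\square$

## 3. Main existence and stability results

By Proposition 1.2, part (a) of the next theorem contains the solvability assertions of Theorems 3.3, 3.6, 4.1 and 4.4 of [17], with no structural assumption on $F$. That part is a standard use of degree theory. The new assertion is (b).

**Theorem 3.1.** *Let $Q$ be a coercive region for $H$ and let $P\subseteq Q$ be compact. There are $r,\varepsilon_0>0$ and solutions $x(q)\in\mathrm{SOL}(H+q)$, $q\in P$, with the following properties.*

(a) *If $q\in P$ and $\mathbb D_r(F,H+q)\le\varepsilon_0$, then $\mathrm{SOL}(F)\cap r\mathbb B\ne\emptyset$.*

(b) *Suppose that $H\in\mathcal W^\Phi$ and that* (C$_{n-1}$) *holds. Then there is a finite Borel measure $\nu$ on $\mathbb R^n$ such that*
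$$\operatorname{dist}\big(x(q),\mathrm{SOL}(F)\cap r\mathbb B\big)\le\rho(q,\varepsilon):=\frac{\nu(B(q,4\varepsilon))}{\varepsilon^{n-1}} \tag{3.1}$$
*for every $q\in P$, every $\varepsilon\in(0,\varepsilon_0]$ and every continuous $F$ with $\mathbb D_r(F,H+q)\le\varepsilon$.*

*Proof.* Choose $\varepsilon_0$ with $P'=P+2\varepsilon_0\mathbb B\subseteq Q$. By Lemma 1.3, $f^{-1}(-P')$ lies in a cube $K=(-R,R)^n$. Put $r=R\sqrt n$, so that $z^+\in r\mathbb B$ for all $z\in K$. For $q\in P$ take $z(q)$ and $\Omega_k$ from Lemma 2.1, and set $x(q)=z(q)^+$. Note that $\operatorname{cl}\Omega_k\subseteq Z(q,2\varepsilon_k)\subseteq K$.

(a): Use (1.1) and Lemma 2.1(b) with $k=0$.

(b): Define $\nu$ by (2.1) and choose $k$ with $\varepsilon\le\varepsilon_k<2\varepsilon$. By (1.1) and Lemma 2.1(b), $N_F$ has a zero $z\in\operatorname{cl}\Omega_k$. Then $z^+\in\mathrm{SOL}(F)\cap r\mathbb B$, and Lemma 2.2 gives
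$$\|z^+-x(q)\|\le\|z-z(q)\|\le\operatorname{diam}\Omega_k\le\varepsilon_k^{1-n}\nu(B(q,2\varepsilon_k))\le\rho(q,\varepsilon).\qquad\square$$

**Corollary 3.2.** *In the situation of Theorem 3.1(b), the following hold with $C_n$ depending only on $n$.*

(a) *The function $\mu(q)=\sup_{\varepsilon>0}\rho(q,\varepsilon)/\varepsilon$ satisfies*
$$|\{q\in P:\mu(q)>t\}|\le C_n\,\nu(\mathbb R^n)/t\qquad\text{for all }t>0.$$
*In particular,* NCP$(H+q)$ *has a Lipschitz stable solution for almost every $q\in Q$.*

(b) $\int_P\rho(q,\varepsilon)\,dq\le C_n\,\nu(\mathbb R^n)\,\varepsilon$ *for all $\varepsilon>0$.*

(c) *For $0<\alpha<1$, we have $\rho(q,\varepsilon)=O(\varepsilon^\alpha)$ as $\varepsilon\downarrow0$ for all $q\in P$ outside an $\mathcal H^{n-1+\alpha}$-null set.*

*Proof.* (a): Up to a dimensional factor, $\mu$ is the Hardy–Littlewood maximal function of $\nu$. The inequality is its weak type estimate [19, Th. 2.19]. For the last claim, exhaust $Q$ by compact sets.

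(b): By Fubini's theorem, $\int_{\mathbb R^n}\nu(B(q,4\varepsilon))\,dq=|4\varepsilon\mathbb B|\,\nu(\mathbb R^n)$.

(c): A finite measure has finite upper $s$-density at $\mathcal H^s$-almost every point [19, Th. 6.9]. Take $s=n-1+\alpha$. $\square$

**Remark 3.3.** (a) Suppose that $H$ is $L$-Lipschitz on $\mathbb R^n_+\cap r\mathbb B$. Taking $\Phi(t)=t^n$ and $\kappa=1/(1+L)$ in (2.1), we get $\nu(\mathbb R^n)\le C_n(1+L)^{n-1}r^n$. The bounds in Corollary 3.2(a) and (b) then depend only on $n$, $L$ and $r$.

(b) If $H$ is piecewise affine, the map $q\mapsto\mathrm{SOL}(H+q)$ is locally upper Lipschitz at every point ([22], [17, Prop. 5.1]). Each $x\in\mathrm{SOL}(F)$ solves NCP$(H+q')$ with $q'=F(x)-H(x)$. So in this case the first inclusion of Definition 1.6(b) holds for every $q\in Q$, and its left side is nonempty by Theorem 3.1(a). This is the argument of [17, Th. 5.3].

## 4. The homogeneous case and the whole solution set

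Let $H$ be $c$-homogeneous. Its *homogenization* is
$$\hat H(x)=\|x\|_d\,H(x/\|x\|_d),\qquad \hat H(0)=0.$$
The condition $\hat H\in\mathcal W^\Phi$ involves only the restriction of $H$ to $\Delta_d$, and asks for no regularity of $c$.

If $H\not\equiv0$, the continuity of $H$ forces $c$ to be continuous with $c(0+)=0$. If $H\equiv0$ we may take $c(t)=t$. Put
$$\Lambda_c(x)=c(\|x\|_d)\,x/\|x\|_d,\qquad\Lambda_c(0)=0,\qquad T_c=N_{\Lambda_c}.$$
Then $T_c(z)^+=\Lambda_c(z^+)$ and $T_c(z)^-=z^-$. Consequently $T_c$ maps $\mathbb R^n$ onto itself, and
$$f=N_{\hat H}\circ T_c. \tag{4.1}$$

**Lemma 4.1.** *Let $c$ be continuous with $c(0+)=0$. For almost every $w\in\mathbb R^n$ there are $z\in T_c^{-1}(w)$ and $C>0$ with the following property. For each small $\delta>0$ there is an open set $V_\delta\subseteq B(z,C\delta)$ such that*
$$\|T_c-w\|=\delta\ \text{ on }\partial V_\delta,\qquad \deg(T_c,V_\delta,w)=1.$$
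*If $c$ is nondecreasing, then $V_\delta=\{z':\|T_c(z')-w\|<\delta\}$.*

*Proof.* If $w<0$, take $z=w$ and the open ball of radius $\delta$ about $w$.

The function $\tau(s)=\min\{t:c(t)=s\}$, $s>0$, is increasing, hence differentiable almost everywhere. By Fubini's theorem, almost every remaining $w$ has $s:=\|w^+\|_d>0$ with $\tau$ differentiable at $s$. For such $w$ and for $\|d\|\delta\le s/2$, put
$$z=\tau(s)\,w^+/s-w^-,\qquad t_\pm=\tau(s\pm\|d\|\delta).$$
Let $\tilde c$ be the continuous function that equals $c$ on $[t_-,t_+]$ and is proportional to $t$ on each of $(0,t_-]$ and $[t_+,\infty)$. Define
$$V_\delta=\{z':\|T_{\tilde c}(z')-w\|<\delta\}.$$

Let $z'\in\operatorname{cl}V_\delta$, $w'=T_{\tilde c}(z')$ and $t'=\|z'^+\|_d$. Then $\tilde c(t')=\|w'^+\|_d$ lies within $\|d\|\delta$ of $s$, so $t'\in[t_-,t_+]$. Thus $T_{\tilde c}=T_c$ on $\operatorname{cl}V_\delta$. Moreover,
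$$z'=t'\,w'^+/\|w'^+\|_d-w'^-,\qquad |t'-\tau(s)|\le t_+-t_-=O(\delta).$$
Hence $\|z'-z\|=O(\delta)$.

Each solution of NCP$(\Lambda_{\tilde c}+q)$ satisfies $\Lambda_{\tilde c}(x)=q^-$. So $\mathbb R^n$ is a coercive region for $\Lambda_{\tilde c}$, and Lemma 1.3 shows that the degree is one.

Finally, let $c$ be nondecreasing and $\|T_c(z')-w\|<\delta$. Then $c(t_-)<c(\|z'^+\|_d)<c(t_+)$. Therefore $t_-<\|z'^+\|_d<t_+$ and $z'\in V_\delta$. $\square$

**Lemma 4.2.** *Let $G\in\mathcal W^\Phi$ and $h=N_G$. Assume either* (C$_n$), *or* (C$_{n-1}$) *with $G$ positively homogeneous of degree one. Let $E\subseteq\mathbb R^n$ be a null set. Then, for almost every $y$, each point of $h^{-1}(y)$ lies outside $E$, and $h$ has an invertible derivative there.*

*Proof.* Let $X$ be the set where $h$ is not differentiable. We first show that $|h(X)|=0$. Under (C$_n$) this follows from (1.2) and Theorem 1.5.

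In the other case $h$ is homogeneous of degree one. By (1.2), Theorem 1.5 applies with $m=n-1$ to a multiple of $h$ on almost every section $\{z_i=\pm t\}\cap(-2,2)^n$, $0<t<1$. By scaling, it applies on each of the $2n$ sets $\Pi=\{z_i=\pm1\}\cap(-2,2)^n$. Hence $h|_\Pi$ is differentiable outside a set $A$ with $\mathcal H^{n-1}(h(A))=0$.

On the open cone over $\Pi$ we have $h(z)=|z_i|\,h(z/|z_i|)$. So the part of $X$ in this cone is mapped into $\mathbb R_+h(A)$. This is a locally Lipschitz image of the $\mathcal H^n$-null set $\mathbb R_+\times h(A)$, and is therefore null. The $2n$ cones cover $\mathbb R^n\setminus\{0\}$, so $|h(X)|=0$.

The complement of $X$ is a countable union of measurable sets on which $h$ is Lipschitz [6, 3.1.8]. The area formula [6, 3.2.3] gives $|h(Y)|\le\int_Y|\det Dh|$ for measurable $Y\subseteq\mathbb R^n\setminus X$. Apply this to $E\setminus X$ and to the set where $\det Dh=0$. $\square$

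**Theorem 4.3.** *Let $Q$ be a coercive region for $H$.*

(a) *Suppose that $H$ is $c$-homogeneous, $\hat H\in\mathcal W^\Phi$ and* (C$_{n-1}$) *holds. Then* NCP$(H+q)$ *has a Lipschitz stable solution for almost every $q\in Q$.*

(b) *If in addition $c$ is nondecreasing, then for almost every $q\in Q$ the problem* NCP$(H+q)$ *is Lipschitz stable and has a finite, odd number of solutions.*

(c) *The conclusion of* (b) *holds without homogeneity if $H\in\mathcal W^\Phi$ and* (C$_n$) *holds.*

*Proof.* Write $f=h\circ T$, using (4.1) in (a) and (b). In (c) take $h=f$ and let $T$ be the identity, which is $T_c$ for $c(t)=t$. Let $E$ be the exceptional set of Lemma 4.1. Fix $q\in Q$ such that $y=-q$ satisfies the conclusion of Lemma 4.2.

Since $T$ is onto, $h^{-1}(B(-q,\varepsilon))=T(Z(q,\varepsilon))$. By Lemma 1.3 this set is nonempty and compact for small $\varepsilon\ge0$. The points of $h^{-1}(-q)$ are isolated, so there are finitely many, say $w^1,\dots,w^\ell$.

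Let $A_j=Dh(w^j)$, and let $z^j$ and $V^j_\delta$ be given by Lemma 4.1, with a common constant $C$. Choose $a>0$ such that $\|A_jv\|\ge4a\|v\|$ for all $v$ and $j$. Then choose $\delta_1>0$ such that
$$\|h(w)+q-A_j(w-w^j)\|\le a\|w-w^j\|\quad\text{on }B(w^j,\delta_1). \tag{4.2}$$

Let $r\ge r_0:=1+\max_j\|z^j\|$. Let $\varepsilon>0$ be small, independently of $r$, and put $\delta=\varepsilon/a$. Suppose that $\mathbb D_r(F,H+q)\le\varepsilon$. By (1.1) and (4.2), on $\partial V^j_\delta$ we have
$$\|N_F-A_j(T-w^j)\|\le\varepsilon+a\delta<4a\delta\le\|A_j(T-w^j)\|.$$
Therefore
$$\deg(N_F,V^j_\delta,0)=\operatorname{sgn}\det A_j\ne0. \tag{4.3}$$
So NCP$(F)$ has a solution within $C\varepsilon/a$ of each of the solutions $(z^j)^+$. This proves (a).

Now consider (b) and (c), and let $z\in Z(q,\varepsilon)$. By compactness, if $\varepsilon$ is small then $T(z)\in B(w^j,\delta_1)$ for some $j$. By (4.2), $3a\|T(z)-w^j\|\le\varepsilon$. The last assertion of Lemma 4.1 gives $z\in V^j_\delta$. Thus
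$$Z(q,\varepsilon)\subseteq\bigcup_jV^j_\delta\subseteq\bigcup_jB(z^j,C\varepsilon/a). \tag{4.4}$$
Letting $\varepsilon\downarrow0$, we see that the $(z^j)^+$ are all the solutions of NCP$(H+q)$. Together with (4.3), this proves the second inclusion of Definition 1.6(b).

If $x\in\mathrm{SOL}(F)\cap r\mathbb B$, then $x-F(x)\in Z(q,\varepsilon)$ by (1.1). So (4.4) gives the first inclusion.

Finally, the sets $V^j_\delta$ are disjoint for small $\delta$. Lemma 1.3 and (4.3) with $F=H+q$ give $\sum_j\operatorname{sgn}\det A_j=1$. Hence $\ell$ is odd. $\square$

For locally Lipschitz $H$, the proof of (c) reduces to the familiar Sard argument based on Rademacher's theorem. Theorem 5.2(b) below shows that the conclusion of (c) can fail under the hypotheses of Theorem 3.1(b).

We now return to the setting of [17, Th. 5.3], which uses the metric
$$\mathbb D_{\rm o}(F,G)=\max_{v\in\Delta_d}\|F(v)-F(0)-G(v)+G(0)\|_\infty+\|F(0)-G(0)\|_\infty$$
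on $c$-homogeneous functions. In the next result neither function need be piecewise affine, and the estimate is two-sided.

**Corollary 4.4.** *Let $c$ be nondecreasing, and let $H$ be copositive and $c$-homogeneous. Assume that $\hat H\in\mathcal W^\Phi$ and that* (C$_{n-1}$) *holds. For almost every $q$ with $\mathrm W_q(H)=\{0\}$ there are $\eta,\mu>0$ with the following property. If $F$ is copositive and $c$-homogeneous and $\mathbb D_{\rm o}(F,H+q)\le\eta$, then $\mathrm{SOL}(F)$ is nonempty and compact, and its Hausdorff distance from $\mathrm{SOL}(H+q)$ is at most $\mu\,\mathbb D_{\rm o}(F,H+q)$.*

*Proof.* By [17, Th. 4.1(c) and Prop. 1.8(b)], the solution sets of all such $F$ lie in one ball $r\mathbb B$ when $\eta$ is small. We may take $r\ge r_0$. Homogeneity and the monotonicity of $c$ give
$$\mathbb D_r(F,H+q)\le\sqrt n\,\big(1+c(r\|d\|)\big)\,\mathbb D_{\rm o}(F,H+q).$$
Now apply Proposition 1.2(a) and Theorem 4.3(b). $\square$

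## 5. Sharpness of the results

By a *modulus* we mean an increasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. Put $a_k=4^{-k}$ for $k\ge1$. The next construction is a variant of Calderón's [2].

**Lemma 5.1.** *Let $m\ge2$, suppose that* (C$_m$) *fails, and let $\omega$ be a modulus. There are a continuous function $\theta:\mathbb R^m\to[0,1/3]$, numbers $\eta_k>0$ and a set $Y\subseteq(1,2)^{m-1}$ of positive measure such that:*

(a) *$\theta$ vanishes outside $(1,2)^m$ and on $\mathbb R\times Y$;*

(b) *$\theta\in W^{1,1}(\mathbb R^m)$ and $\int\Phi(\|\nabla\theta\|)<\infty$;*

(c) *$\eta_k\le a_k/8$ and $\omega(k\eta_k)\le a_k/k$;*

(d) *for each $u\in(1,2)^m$ and each $k$, there are $u',u''\in B(u,\eta_k)\cap(1,2)^m$ with $\theta(u')-\theta(u'')\ge a_k/2$.*

*Proof.* Put $b_j=(2^j/\Phi(2^j))^{1/(m-1)}$. Since $t/\Phi(t)$ is nonincreasing, so is the sequence $(b_j)$, and the failure of (C$_m$) gives $S_M:=\sum_{j=1}^M2^jb_j\to\infty$. Set $\rho_j=2b_j/S_M$ for $j\le M$, $\rho_{M+1}=0$, and
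$$\phi_M(u)=\sum_{j=1}^M2^{j-1}(\rho_j-\|u\|)^+.$$
Then $0\le\phi_M\le\phi_M(0)=1$. The support of $\phi_M$ is $B(0,\rho_1)$, and $\rho_1\to0$ as $M\to\infty$. For $\rho_{j+1}<\|u\|<\rho_j$ we have $\|\nabla\phi_M(u)\|\le2^j$. Hence
$$\int\Phi(\|\nabla\phi_M\|)\le C\sum_{j=1}^M\Phi(2^j)\rho_j^m=2^mC\,S_M^{1-m}\to0.$$

We define Lipschitz functions $\sigma_k:\mathbb R^m\to[0,1]$ inductively. Choose $\eta_k$ satisfying (c), and so small that $\sum_{j<k}a_j\sigma_j$ oscillates by at most $a_k/6$ on each ball of radius $\eta_k$. Choose a finite set $X_k\subseteq(1,2)^m$ that is $\eta_k/2$-dense in this cube. Put $\sigma_k=\sum_{p\in X_k}\phi_M(\cdot-p)$, with $M$ so large that:

- the balls $B(p,\rho_1)$, $p\in X_k$, are disjoint and lie in $(1,2)^m$, and $\rho_1\le\eta_k/2$;
- the projection of their union on the last $m-1$ coordinates has measure at most $a_k$;
- $\int\Phi(\|\nabla\sigma_k\|)\le1$.

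Let $\theta=\sum_ka_k\sigma_k$, and let $Y$ be the complement in $(1,2)^{m-1}$ of all these projections. Then $|Y|\ge2/3$ and (a) holds. The norms $\|\nabla\sigma_k\|_{L^1}$ are bounded, so the series converges uniformly and in $W^{1,1}$. Convexity of $\Phi$ and $\sum a_k\le1$ give (b).

For (d), take $u'\in X_k$ within $\eta_k/2$ of $u$, and $u''\in\partial B(u',\rho_1)$. The $k$-th term contributes $a_k$ to $\theta(u')-\theta(u'')$. The earlier terms contribute at least $-a_k/6$, and the later ones at least $-a_k/3$. $\square$

Below the thresholds, no rate at all is guaranteed, even when only $q$ is perturbed.

**Theorem 5.2.** *Let $\omega$ be a modulus. In each case below there is $H\in\mathcal W^\Phi$ with $\langle H(x),x\rangle\ge\|x\|^2$ on $\mathbb R^n_+$, so that $\mathbb R^n$ is a coercive region, having the stated properties.*

(a) *Let $n\ge3$ and let* (C$_{n-1}$) *fail. Then $H$ is homogeneous of degree one. For every $q$ in some nonempty open cone,* NCP$(H+q)$ *has a unique solution $x(q)$, and*
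$$\limsup_{q'\to q}\frac{\|x(q')-x(q)\|}{\omega(\|q'-q\|)}=\infty.$$

(b) *Let* (C$_n$) *fail. For every $q$ in some set of positive measure,* NCP$(H+q)$ *has a unique solution $x(q)$, and there are $q^k\to q$ and $x^k\in\mathrm{SOL}(H+q^k)$ with $x^k\to x(q)$ and*
$$\frac{\|x^k-x(q)\|}{\omega(\|q^k-q\|)}\to\infty.$$

*Proof.* (a): Take $\theta$ from Lemma 5.1 with $m=n-1$. Write $x=(x',x_n)$ and define
$$H(x)=\big(1+\theta(x'/x_n)\big)x\quad\text{if }x_n>0,\qquad H(x)=x\quad\text{if }x_n=0.$$
Then $H(x)=x$ outside the open cone $\Gamma=\{s(u,1):s>0,\ u\in(1,2)^m\}$, whose closure meets $\partial\mathbb R^n_+$ only at $0$. So $H$ is continuous and is the identity on all proper faces.

In the open orthant $\|DH(x)\|\le C(1+\|\nabla\theta(x'/x_n)\|)$. The change of variables $x=s(u,1)$ has Jacobian $s^m$, so $H\in\mathcal W^\Phi$. Homogeneity and the lower bound on $\langle H(x),x\rangle$ are clear.

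Let $q=-s(u,1)\in-\Gamma$. The inequality $H(x)\ge-q>0$ forces $x>0$, so a solution satisfies $H(x)=-q$. Hence the unique solution is
$$x(q)=\frac{s(u,1)}{1+\theta(u)}.$$
By Lemma 5.1(d) there is $u^k\in B(u,\eta_k)\cap(1,2)^m$ with $|\theta(u^k)-\theta(u)|\ge a_k/4$. Put $q^k=-s(u^k,1)$. The last coordinates of $x(q^k)$ and $x(q)$ differ by at least $sa_k/8$. For $k\ge s$ we have $\omega(\|q^k-q\|)\le\omega(k\eta_k)\le a_k/k$. The quotient is therefore at least $sk/8$.

(b): Take $\theta$ with $m=n$ and define $H(x)=x+\theta(x)e^1$, where $e^1=(1,0,\dots,0)$. Clearly $H\in\mathcal W^\Phi$ and $\langle H(x),x\rangle\ge\|x\|^2$.

Let $q=-y$ with $y\in(1,2)\times Y$. As before, a solution satisfies $H(x)=y$. Then $x\in\mathbb R\times Y$, so $\theta(x)=0$ and $x=y$.

For large $k$ the point $u=y-(a_k/4)e^1$ lies in $(1,2)\times Y$, so $\theta(u)=0$. By Lemma 5.1(d) there is $u'\in B(u,\eta_k)$ with $\theta(u')\ge a_k/2$. Hence some point $x^k$ of the segment $[u,u']$ has $\theta(x^k)=a_k/4$. Put $q^k=-H(x^k)$. Then $x^k\in\mathrm{SOL}(H+q^k)$, $x^k\to y$, and
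$$0<\|q^k-q\|=\|u-x^k\|\le\eta_k,\qquad\|x^k-y\|\ge a_k/4-\eta_k\ge a_k/8.$$
The quotient is at least $k/8$. $\square$

**Corollary 5.3.** *For $n\ge3$ the following statements are equivalent:*

(a) (C$_{n-1}$) *holds;*

(b) *for every $H\in\mathcal W^\Phi$ and every coercive region $Q$ for $H$,* NCP$(H+q)$ *has a Lipschitz stable solution for almost every $q\in Q$;*

(c) *for every copositive $H\in\mathcal W^\Phi$ that is homogeneous of degree one,* NCP$(H+q)$ *is Lipschitz stable for almost every $q$ with $\mathrm W_q(H)=\{0\}$.*

*For $n\ge2$, condition* (C$_n$) *holds if and only if* NCP$(H+q)$ *is Lipschitz stable for every $H\in\mathcal W^\Phi$ and almost every $q$ in each coercive region for $H$.*

*Proof.* Sufficiency follows from Corollary 3.2(a), Proposition 1.2(a) and Theorem 4.3. Necessity follows from Theorem 5.2 with $\omega(t)=t$. $\square$

We finish by showing that the bounds on the exceptional sets in Corollary 3.2 cannot be improved. Both examples are Lipschitz, strictly copositive and homogeneous of degree one, so they satisfy the hypotheses of [17, Th. 4.1] for all $q$.

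**Example 5.4** (The tail $1/t$). Let $H(x)=(x_1+x_2,\,x_1+x_2,\,x_3,\dots,x_n)$ and $P=[-2,-1]^n$. If $q\in P$ and $q_1<q_2$, the solution is unique and has $x_1=-q_1\ge1$. After exchanging $q_1$ and $q_2$, the unique solution has $x_1=0$. So any Lipschitz constant valid for all perturbations of size at most $\varepsilon_0$ is at least $1/(\sqrt2\,(q_2-q_1))$ when $0<q_2-q_1\le\varepsilon_0/\sqrt2$. For large $t$, it exceeds $t$ on a set of measure at least a constant multiple of $1/t$.

**Example 5.5** (The dimension $n-1+\alpha$). For each rational $s\in(0,1)$, take a self-similar Cantor set $E_s\subseteq[1,2]$ of dimension $s$. Its natural probability measure $\pi_s$ satisfies $\pi_s([u-\delta,u+\delta])\ge\beta_s\delta^s$ for $u\in E_s$ and $0<\delta\le1$, with $\beta_s>0$. Let $\pi$ be a convex combination of all the $\pi_s$ with positive weights, and put $\chi(u)=u+\pi([0,u])$.

Then $\chi$ is an increasing homeomorphism of $[0,\infty)$. Its inverse $\psi$ is $1$-Lipschitz, and $\psi(u)=u-1$ for $u\ge3$. Define
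$$H(x)=\big(x_2\,\psi(x_1/x_2),\,x_2,\dots,x_n\big),$$
where the first component is $x_1$ when $x_2=0$. This function is Lipschitz because $\psi'(u)$ and $\psi(u)-u\psi'(u)$ are bounded. It is strictly copositive because $H_i(x)>0$ whenever $x_i>0$.

For $q<0$ the solution is unique, and $x_1=|q_2|\,\chi(q_1/q_2)$. Suppose that $u=q_1/q_2\in E_s$ with $s<\alpha$. Then $\chi(u+\delta)-\chi(u-\delta)\ge\beta_s\delta^s$, so the displacement of the solution is not $O(\varepsilon^\alpha)$. As $s$ ranges over the rationals below $\alpha$, these vectors $q$ form a subset of $[-4,-1]^n$ of Hausdorff dimension $n-1+\alpha$ when restricted to that cube.

## References

[1] O. Bouchala, S. Hencl and A. Molchanova, Injectivity almost everywhere for weak limits of Sobolev homeomorphisms. arXiv:1912.05413.

[2] A.P. Calderón, On the differentiability of absolutely continuous functions. *Riv. Mat. Univ. Parma* **2** (1951) 203–213.

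[3] R.W. Cottle, J.S. Pang and R.E. Stone, *The Linear Complementarity Problem*. Academic Press (1992).

[4] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** (2016) 513–534.

[5] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems I*. Springer (2003).

[6] H. Federer, *Geometric Measure Theory*. Springer (1969).

[7] V. Gol'dshtein and A. Ukhlov, Geometric theory of composition operators on Sobolev spaces. arXiv:2212.07788.

[8] M.S. Gowda and J.S. Pang, Some existence results for multivalued complementarity problems. *Math. Oper. Res.* **17** (1992) 657–669.

[9] M.S. Gowda and D. Sossa, Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones. *Math. Program.* **177** (2019) 149–171.

[10] C.D. Ha, Application of degree theory in stability of the complementarity problem. *Math. Oper. Res.* **12** (1987) 368–376.

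[11] T.X.D. Ha, Versions of the Sard theorem for essentially smooth Lipschitz maps and applications in optimization and nonsmooth equations. *J. Convex Anal.* **28** (2021) 157–178.

[12] V.T. Hieu, Solution maps of polynomial variational inequalities. arXiv:1807.00321.

[13] J. Kauhanen, P. Koskela and J. Malý, On functions with derivatives in a Lorentz space. *Manuscripta Math.* **100** (1999) 87–101.

[14] S. Kinoshita, On essential components of the set of fixed points. *Osaka Math. J.* **4** (1952) 19–22.

[15] D. Kovtonyuk, V. Ryazanov, R. Salimov and E. Sevost'yanov, On mappings in the Orlicz–Sobolev classes. arXiv:1012.5010.

[16] V.I. Kruglikov, Capacity of condensers and spatial mappings quasiconformal in the mean. *Mat. Sb.* **130** (1986) 185–206.

[17] R. López, Some new existence, sensitivity and stability results for the nonlinear complementarity problem. *ESAIM: COCV* **14** (2008) 744–758.

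[18] X.X. Ma, M.M. Zheng and Z.H. Huang, A note on the nonemptiness and compactness of solution sets of weakly homogeneous variational inequalities. *SIAM J. Optim.* **30** (2020) 132–148.

[19] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press (1995).

[20] B. O'Neill, Essential sets and fixed points. *Amer. J. Math.* **75** (1953) 497–509.

[21] T.S. Pham and C.H. Nguyen, Complementary problems with polynomial data. arXiv:1908.00332.

[22] S.M. Robinson, Some continuity properties of polyhedral multifunctions. *Math. Program. Study* **14** (1981) 206–214.

[23] S.M. Robinson, Normal maps induced by linear transformations. *Math. Oper. Res.* **17** (1992) 691–714.

[24] R. Saigal and C. Simon, Generic properties of the complementarity problem. *Math. Program.* **4** (1973) 324–335.

[25] J. Väisälä, Two new characterizations for quasiconformality. *Ann. Acad. Sci. Fenn. Ser. A I* **362** (1965) 1–12.
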